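# Laguerre Zeros as Shrinkage Constants for a Normal Mean Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The Efron–Morris and Stein estimators of a $p\times m$ normal mean matrix replace the $i$-th singular value $l_i$ by $l_i-c_i/l_i$. We ask which constants $c_i$ are best. Stein's risk-minimization estimator points to the zeros of a Laguerre polynomial, and for $m\ge p+2$ these are shown to be the unique constants maximizing the worst-case gain at large signals. For $m\ge p\ge2$ and $m\ge3$, the resulting estimator is minimax. Over the matrices of rank at most $r$, for every $r\ge1$, its maximum risk is also within a factor 3 of the best possible. When $m/p$ has a finite limit, $r\to\infty$ and $r/p\to0$, the factor falls to $11/9$, and to 1 if $m\ge(3+2\sqrt2)p$. In contrast, when $m/p$ tends to a limit below 9, any minimax rule applying one nondecreasing function to all singular values has risk of order $p^2$ at the zero matrix. The number 9 is sharp. A version for unknown covariance is also given.

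*Key words and phrases:* Laguerre polynomial, low-rank matrix, minimaxity, oracle inequality, Stein estimator, superharmonic prior, unbiased estimate of risk.

## 1 Introduction

Let $m\ge p\ge2$ and $m\ge3$. We observe
$$X\sim\mathcal N_{p\times m}(\Theta,I_p\otimes I_m)$$
and evaluate an estimator by $R(\delta,\Theta)=E\|\delta-\Theta\|^2$, where the norm comes from $\langle A,B\rangle=\operatorname{tr}AB^t$. An estimator is minimax if its risk never exceeds $mp$.

Write $X=U\operatorname{diag}(l_i)V^t$ with $l_1>\dots>l_p>0$, and put $\lambda_i=l_i^2$ and $c_0=m-p-1$. For constants $c=(c_1,\dots,c_p)$, define
$$\delta_c=X-g_c,\qquad g_c=U\operatorname{diag}(c_i/l_i)V^t.\tag{1.1}$$
The choice $c_i=c_0$ gives the estimator $\delta^{EM}$ of Efron and Morris (1972). The choice $c_i=k_i$, where
$$k_i=m+p-2i-1,$$
gives the estimator $\delta^{ST}$ of Stein (1973).

Stein also minimized the derivative-free part of his unbiased risk estimate over all orthogonally equivariant estimators. This gives the risk-minimization estimator $\delta^{RM}$, which multiplies $l_i$ by $1-\phi_i^{RM}(\lambda)$, where
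$$\phi_i^{RM}(\lambda)=\frac{c_0}{\lambda_i}+2F_i(\lambda),\qquad F_i(\lambda)=\sum_{j\ne i}\frac1{\lambda_i-\lambda_j}.$$
The poles of $F_i$ are usually removed by isotonization. Kubokawa and Tsukuma (2008) proved that the isotonized estimator is minimax for $p=2,3$ and $m\ge2p$. They also observed that $\delta^{ST}$ uses only part of the term $F_i$, whereas $\delta^{RM}$ uses all of it.

Their observation can be read in another way. We have $\lambda_i\phi_i^{RM}(\lambda)\to k_i$ as all ratios $\lambda_j/\lambda_{j+1}$ tend to infinity. Thus $\delta^{ST}$ is $\delta^{RM}$ with its numerators frozen at an infinitely spread spectrum. *Is there a better spectrum at which to freeze them?*

For $m\ge p+2$, exactly one spectrum is mapped to zero by $\delta^{RM}$. By a classical argument of Stieltjes, it consists of the zeros
$$x_1\ge\dots\ge x_p\ge0$$
of the Laguerre polynomial $L_p^{(m-p-2)}$. Freezing there gives $c=x$. Counting zeros with multiplicity also defines $x$ when $m=p$ or $p+1$. We call
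$$\delta^{LG}=\delta_x=U\operatorname{diag}(l_i-x_i/l_i)V^t$$
the **Laguerre estimator**. It needs neither isotonization nor tuning.

Two lines of earlier work are relevant. Minimax procedures aimed at low-rank matrices were developed by Matsuda and Komaki (2015), Matsuda, Komaki and Strawderman (2023) and Li, Matsuda and Komaki (2024). Risks of the optimal order $r(m+p)$ at rank $r$ were obtained for thresholding and related rules by Bunea, She and Wegkamp (2011), Donoho and Gavish (2014) and Gavish and Donoho (2017), among others. We know of no published estimator proved to have both properties.

That Laguerre zeros approximate Wishart eigenvalues is well known (Dette and Imhof, 2007). Matching ordered shrinkage weights to ordered noise is the idea behind SLOPE (Bogdan et al., 2015). Here the zeros play a further role, because the equations they solve give an exact risk inequality.

Section 2 states the minimaxity, extremality and rank adaptation of $\delta^{LG}$. Section 3 contains the proofs, and Section 4 compares risks.

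## 2 Minimaxity and optimality of the Laguerre estimator

Put $s=p(m-2)$, and let $\theta_1\ge\dots\ge\theta_p$ be the singular values of $\Theta$.

**Proposition 2.1** *For $0\le a\le2$, the estimator $\delta_{ax}$ is minimax, and*
$$R(\delta_{ax},\Theta)\le mp-a(2-a)E\sum_i\frac{x_i^2}{\lambda_i}\le mp-a(2-a)E\frac{s^2}{\|X\|^2}.$$

Square matrices are included. At every $\Theta$, the gain of $\delta^{LG}$ over $X$ is at least $(1-2/m)^2$ times that of the James–Stein estimator.

To compare all choices of constants, define the worst-case gain at large signals by
$$G(c)=\inf_\Theta\lim_{t\to\infty}\|t\Theta\|^2\{mp-R(\delta_c,t\Theta)\},$$
where the infimum is over $\theta_1>\dots>\theta_p>0$. Also let $\pi_c(\Theta)=\prod_i\theta_i^{-c_i}$.

**Proposition 2.2** *Let $m\ge p+2$ and $c\in\mathbb R^p$.*

(1) *$G(c)\le s^2$, with equality if and only if $c=x$.*

(2) *If $\delta_c$ is minimax, then $\sum c_i\le2s$, with equality if and only if $c=2x$.*

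(3) *The prior $\pi_x$ is superharmonic. If $\pi_c$ is superharmonic, then $\sum c_i\le s$, with equality if and only if $c=x$.*

So $x$ plays the three roles that $m-2$ plays for a mean vector. For comparison, the prior of Matsuda and Komaki (2015) has $\sum c_i=p(m-p-1)$.

Let $\rho_r$ be the minimax risk over matrices of rank at most $r$. Donoho and Gavish (2014) showed that
$$\rho_r\ge r(m+p-r-1).\tag{2.1}$$

**Proposition 2.3** (1) *If $\operatorname{rank}\Theta\le r$, where $0\le r\le p$, then*
$$R(\delta^{LG},\Theta)\le2p+\sum_{i\le r}x_i\le2p+2r(m+p-r-2).$$
*For $r\ge1$, this is at most $3\rho_r$.*

(2) *For every $\Theta$,*
$$R(\delta^{LG},\Theta)\le4p+\sum_i\min\{\theta_i^2,\ m+p+4\sqrt{mp}\}.$$

**Proposition 2.4** *Suppose that $m/p\to\gamma\in[1,\infty)$, $r\to\infty$ and $r/p\to0$. Then*
$$\limsup\ \frac1{\rho_r}\sup_{\operatorname{rank}\Theta\le r}R(\delta^{LG},\Theta)\le1+\frac{4\sqrt\gamma}{9(\gamma+1)}\le\frac{11}9.$$
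*If also $m\ge(3+2\sqrt2)p$, the ratio tends to 1.*

The dependence of $c_i$ on $i$ is essential for such results. Most rules in use have the form $\delta^\eta=U\operatorname{diag}(\eta(l_i))V^t$, with one nondecreasing function $\eta:(0,\infty)\to\mathbb R$ that may depend on $(p,m)$.

**Proposition 2.5** *Let $p\to\infty$ and $m/p\to\gamma\in[1,\infty)$. If $\gamma<9$, every sequence of minimax estimators $\delta^\eta$ with nondecreasing $\eta$ satisfies*
$$\liminf R(\delta^\eta,0)/p^2>0.$$
*If $\gamma\ge9$, some such sequence has $R(\delta^\eta,0)=o(p^2)$.*

Finally, let $X\sim\mathcal N_{p\times m}(\Theta,\Sigma\otimes I_m)$ and $S\sim\mathcal W_p(n,\Sigma)$ be independent, with $\Sigma$ unknown and loss $\|\Sigma^{-1/2}(\delta-\Theta)\|^2$. Let $y_1>\dots>y_p$ be the zeros of the degree-$p$ orthogonal polynomial for the Jacobi-type weight
$$u^{c_0-1}(1+u)^{-m-n-1},\qquad u>0.\tag{2.2}$$

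**Proposition 2.6** *For $m\ge p+2$ and $n\ge p$, the estimator $S^{1/2}\delta_y(S^{-1/2}X)$ is minimax. For $n\ge2p$, its risk is at most $8m+\sum_i\min\{\theta_i^2,16m\}$, where the $\theta_i$ are now the singular values of $\Sigma^{-1/2}\Theta$.*

## 3 Proofs

Put $q=\min(p,m-2)$, $M_i=m-1-i$, $P_i=p-i$ and $s_i=\sum_{j>i}x_j$. Then $k_i=M_i+P_i$. Let $\mathcal C=\{\lambda:\lambda_1>\dots>\lambda_p>0\}$.

### 3.1 Preliminary lemmas

**Lemma 3.1** *We have $x_1>\dots>x_q>0$, $x_i=0$ for $i>q$, and $\sum x_i=s$. For $1\le i\le q$:*

(1) $x_i=c_0+2x_iF_i(x)$. *If $m\ge p+2$, then $x$ is the only point of $\mathcal C$ where all $\phi_i^{RM}$ equal 1.*

(2) $x_i\le(\sqrt{M_i}+\sqrt{P_i})^2\le\min\{2k_i,\ k_i+2\sqrt{mp}\}$.

(3) $s_i\le M_iP_i$ *and* $s_i\le\min(M_i,P_i)\,x_i$.

**Proof.** We use the standard formulas in Szegő (1975, Sections 5.1 and 5.2). The polynomial $L=L_p^{(m-p-2)}$ is proportional to $u^{p-q}L_q^{(|m-p-2|)}(u)$, which gives the multiplicities. It satisfies $uL''+(c_0-u)L'+pL=0$. At a simple zero, $L''/L'=2F_i(x)$, and the equation in (1) follows. Uniqueness holds because a solution is a critical point of the strictly concave function
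$$\sum_i(c_0\log\lambda_i-\lambda_i)+2\sum_{i<j}\log(\lambda_i-\lambda_j).$$

By the three-term recurrence, $x_1,\dots,x_q$ are the eigenvalues of $BB^t$. Here $B$ is the $q\times(q+1)$ bidiagonal matrix with $B_{ii}=\sqrt{M_i}$ and $B_{i,i+1}=\sqrt{P_i}$. Deleting the first $i-1$ rows leaves a matrix of operator norm at most $\sqrt{M_i}+\sqrt{P_i}$, so interlacing gives (2).

The diagonal entries of $BB^t$ are Stein's constants $k_i$. Hence $\sum x_i=\sum_{i\le q}k_i=s$, and Schur's majorization gives $s_i\le\sum_{i<j\le q}k_j=P_i(M_i-1)$. Finally, $s_i\le(q-i)x_i$. ∎

The next lemma is a case of the formulas of Stein (1973) and, in matrix form, Matsuda (2023). We include a proof because $g_c$ is discontinuous at ties.

**Lemma 3.2** *Suppose that $c_i=0$ for $i>q$, and put*
$$d_i=\frac{c_0c_i}{\lambda_i}+\sum_{j\ne i}\frac{c_i-c_j}{\lambda_i-\lambda_j}.$$
*For every fixed orthogonal projection $Q$,*
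$$E\langle Q(X-\Theta),g_c\rangle=E\operatorname{tr}\{QU\operatorname{diag}(d_i)U^t\}.\tag{3.1}$$
*In particular, $R(\delta_c,\Theta)=mp+EH_c(\lambda)$, where*
$$H_c=\|g_c\|^2-2\sum_id_i=\sum_i\frac{c_i(c_i-2c_0)}{\lambda_i}-4\sum_{i<j}\frac{c_i-c_j}{\lambda_i-\lambda_j}.\tag{3.2}$$

**Proof.** We have $g_c=\nabla h$ for $h=\frac12\sum c_i\log\lambda_i$. This function is smooth unless two eigenvalues coincide or $\lambda_q=0$. The exceptional set has codimension at least two, so almost every line parallel to a coordinate axis misses it.

By second-order eigenvalue perturbation, $\|g_c\|^2$ and the second derivatives of $h$ are bounded by a constant times $\lambda_q^{-1}+\sum_{i<j}(\lambda_i-\lambda_j)^{-1}$. The gap terms have finite mean because the eigenvalue Jacobian is $\prod\lambda_i^{c_0/2}\prod_{i<j}(\lambda_i-\lambda_j)$, with $c_0\ge-1$. If $Y$ consists of the first $q$ rows of $X$, then $\lambda_q^{-1}\le\operatorname{tr}(YY^t)^{-1}$, which has finite mean because $m\ge q+2$. Gaussian integration by parts is therefore valid. It makes the left side of (3.1) equal to $E\operatorname{tr}QD$, where $D_{ab}=\sum_j\partial_{aj}\partial_{bj}h$.

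By equivariance it suffices to compute $D$ at $X=(\operatorname{diag}(l_i),0)$, where sign symmetry makes it diagonal. There $\partial_{ii}^2h=-c_i/\lambda_i$, and $\partial_{ij}^2h=c_i/\lambda_i$ for $j>p$. For $j\le p$ with $j\ne i$, adding $\varepsilon$ to the entry $(i,j)$ preserves $\lambda_i\lambda_j$ and increases $\lambda_i+\lambda_j$ by $\varepsilon^2$. This gives $\partial_{ij}^2h=(c_i-c_j)/(\lambda_i-\lambda_j)$. Thus $D_{ii}=d_i$. ∎

**Lemma 3.3** *For $u>v>0$, $d>0$ and real $b$,*
$$\frac d{u-v}\ge\frac1d\left\{\frac{(b+d)^2}u-\frac{b^2}v\right\}.$$

**Proof.** The difference is $\{(b+d)v-bu\}^2/\{duv(u-v)\}$. ∎

We also use the theorem of Marchenko and Pastur (1967). If $\Theta=0$, $p\to\infty$ and $m/p\to\gamma$, the empirical distribution of the $\lambda_i/p$ converges weakly in probability to
$$\mu(du)=\frac{\sqrt{(u_+-u)(u-u_-)}}{2\pi u}\,du\quad\text{on }[u_-,u_+],\qquad u_\pm=(\sqrt\gamma\pm1)^2.$$
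This law has mean $\gamma$.

### 3.2 Proof of Proposition 2.1

For each pair with $x_i>x_j$, Lemma 3.3 with $d=x_i-x_j$ and $b=x_j$ gives
$$\frac{x_i-x_j}{\lambda_i-\lambda_j}\ge\frac1{x_i-x_j}\left(\frac{x_i^2}{\lambda_i}-\frac{x_j^2}{\lambda_j}\right).\tag{3.3}$$
Take $c=x$ in Lemma 3.2. Summing (3.3) and using Lemma 3.1(1), we obtain
$$\sum_id_i\ge\sum_{i\le q}\frac{x_i}{\lambda_i}\{c_0+2x_iF_i(x)\}=\sum_i\frac{x_i^2}{\lambda_i}=\|g_x\|^2.\tag{3.4}$$
Hence $H_{ax}\le(a^2-2a)\|g_x\|^2$. The Cauchy–Schwarz inequality gives $\|g_x\|^2\ge s^2/\sum\lambda_i$. ∎

### 3.3 Proof of Proposition 2.2

Let $Z$ be a standard normal matrix, and let $\theta_1>\dots>\theta_p>0$. By homogeneity,
$$t^2\{R(\delta_c,t\Theta)-mp\}=EH_c(\lambda(\Theta+Z/t))\longrightarrow H_c(\theta_1^2,\dots,\theta_p^2).\tag{3.5}$$
Indeed, the integrand is continuous at $\Theta$ and integrable under the law of $\Theta+Z$. Outside a fixed ball around $\Theta$, the density of $\Theta+Z/t$ is uniformly $o(1)$ times that of $\Theta+Z$. Consequently $\delta_c$ is minimax if and only if $H_c\le0$ on $\mathcal C$, and
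$$G(c)=\inf_{\lambda\in\mathcal C}\Big\{-H_c(\lambda)\sum_i\lambda_i\Big\}.$$

Suppose that $H_c\le0$. Letting $\lambda_i-\lambda_{i+1}\to0$ in (3.2) shows that $c_i\ge c_{i+1}$, and letting $\lambda_p\to0$ shows that $c_p\ge0$. Put $\sigma=\sum c_i$. Then $c+\varepsilon x\in\mathcal C$, and
$$\lim_{\varepsilon\downarrow0}H_c(c+\varepsilon x)=\sigma-2c_0\,\#\{i:c_i>0\}-4\,\#\{i<j:c_i>c_j\}\ge\sigma-2s.\tag{3.6}$$
Equality holds only if $c\in\mathcal C$. For such $c$, differentiation gives
$$\left.\frac{\partial H_c}{\partial\lambda_i}\right|_{\lambda=c}=2\phi_i^{RM}(c)-1.\tag{3.7}$$

For (1), we have $G(x)\ge s^2$ by Section 3.2. Suppose that $G(c)\ge s^2$. Then $\sigma>0$, and (3.6) gives $\sigma-2s\le-s^2/\sigma$. This forces $\sigma=s$ and $c\in\mathcal C$. The nonpositive function $H_c+s^2/\sum\lambda_i$ then vanishes at $\lambda=c$, so its gradient vanishes there. By (3.7), all $\phi_i^{RM}(c)$ equal 1, and $c=x$.

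For (2), the bound $\sigma\le2s$ follows from (3.6). If $\sigma=2s$, then $c\in\mathcal C$ and $H_c$ attains its maximum at $c$. By (3.7), all $\phi_i^{RM}(c)$ equal $1/2$, so $c=2x$ by homogeneity.

For (3), we have $\Delta\pi_c/\pi_c=\|g_c\|^2-\sum d_i=H_{2c}/4$ outside the exceptional set of Lemma 3.2. The second assertion therefore follows from (2). Also $\Delta\pi_x\le0$ there. The exceptional set is a finite union of manifolds of codimension at least two, hence polar. Since $\pi_x$ is continuous with values in $(0,\infty]$, that set is removable (Armitage and Gardiner, 2001, Chapter 5). ∎

### 3.4 Proof of Proposition 2.3

For (1), first note that $d_i\ge0$ when $c=x$. This is immediate if $c_0\ge0$. If $c_0=-1$, then $x_p=0$, and for $i<p$ the term $j=p$ of $d_i$ is at least $x_i/\lambda_i$.

Choose a projection $Q$ of rank $p-r$ with $Q\Theta=0$. By (3.4), (3.1) and Ky Fan's inequality,
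$$mp-R(\delta^{LG},\Theta)\ge E\sum_id_i\ge E\langle QX,g_x\rangle=E\operatorname{tr}\{QU\operatorname{diag}(x_i)U^t\}\ge s_r.$$
Since $mp-s=2p$, this is the first bound.

The second bound follows from $x_i\le2k_i$ when $r\le q$. When $r>q$, it follows from $r(m+p-r-2)-s=(r-m+2)(p-r)\ge0$. By (2.1), it is at most $2\rho_r+2(p-r)$. For $r\ge1$ we have $2(p-r)\le m+p-2\le\rho_1\le\rho_r$, which completes (1).

For (2), put $\tau_r=\sum_{i>r}\theta_i^2$. We may take $\Theta$ diagonal. Project the rows of $X$ onto the span of its first $r$ rows. The result has rank $r$, and the span is independent of the other rows. The Eckart–Young theorem therefore gives
$$E\sum_{j>r}\lambda_j\le(p-r)(m-r)+\tau_r.\tag{3.8}$$
Using $x_j^2/\lambda_j\ge2x_j-\lambda_j$ for $j>r$ in Proposition 2.1, we get
$$R(\delta^{LG},\Theta)\le4p+\tau_r+2\sum_{i\le r}x_i-r(m+p-r).$$
For $r\le q$, Lemma 3.1(2) bounds this by $4p+\tau_r+r(m+p+4\sqrt{mp})$. For $r>q$, the latter quantity exceeds $mp$, so it again bounds the risk. Minimizing over $r$ proves (2). ∎

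### 3.5 Proof of Proposition 2.4

We refine (3.3) by moving weight from the first $r$ eigenvalues to the others. We may assume $r\le q$. Fix $t\in[0,1]$. For a pair with $x_i>x_j$, apply Lemma 3.3 with $d=x_i-x_j$, taking $b=tx_j$ if $i\le r$ and $b=x_j$ otherwise. Substitution in (3.2) gives $H_x\le-\sum_iw_i/\lambda_i$, with the following coefficients.

For $j>r$, Lemma 3.1(1) gives
$$w_j=x_j^2\{1+4(1-t^2)a_j\},\qquad a_j=\sum_{i\le r}\frac1{x_i-x_j}.$$
For $i\le r$, we have $b+d=tx_i+(1-t)d$, and so
$$\begin{aligned}w_i&=-x_i(x_i-2c_0)+4t^2x_i^2F_i(x)+\sum_{j>i}\{8t(1-t)x_i+4(1-t)^2(x_i-x_j)\}\\&=(2t^2-1)x_i^2+2(1-t^2)k_ix_i-4(1-t)^2s_i.\end{aligned}$$
Parts (2) and (3) of Lemma 3.1 show that $w_i\ge0$ for $i\le r$ in two cases.

(C1) *$t=1/3$.* Here $9w_i=-7x_i^2+16k_ix_i-16s_i$. If $x_i\ge k_i/2$, then $s_i\le k_i^2/4$ gives
$$9w_i\ge(2k_i-x_i)(7x_i-2k_i)\ge0.$$
Otherwise, $s_i\le k_ix_i/2$ gives $9w_i\ge x_i(8k_i-7x_i)\ge0$.

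(C2) *$t=0$ and $m\ge(3+2\sqrt2)p$.* Here $M_i\ge(3+2\sqrt2)P_i$, so $x_i\le2M_i$. If $x_i\ge2P_i$, then $s_i\le M_iP_i$ gives
$$w_i\ge(x_i-2P_i)(2M_i-x_i)\ge0.$$
Otherwise, $s_i\le P_ix_i$ gives $w_i\ge x_i(2M_i-2P_i-x_i)\ge0$.

In either case, discard the terms $i\le r$, and use $w_j/\lambda_j\ge2\sqrt{w_j}-\lambda_j$ for $j>r$. Put $x_+=(\sqrt m+\sqrt p)^2$, which exceeds $x_1$. By (3.8), every $\Theta$ of rank at most $r$ satisfies
$$R(\delta^{LG},\Theta)\le4p+2rx_+-r(m+p-r)-\Gamma,\tag{3.9}$$
where
$$\Gamma=2\sum_{j>r}x_j\Big\{\sqrt{1+4(1-t^2)a_j}-1\Big\}.$$

It remains to estimate the nonrandom quantity $\Gamma$. At $\Theta=0$, Proposition 2.3(1) says that $E\sum(\lambda_i-x_i)^2/\lambda_i\le2p$. Hence $E\sum|\lambda_i-x_i|\le p\sqrt{2m}=o(p^2)$, and the empirical distribution of the $x_i/p$ also converges to $\mu$.

We have $a_j\ge r/(x_+-x_j)$. For fixed $u_0<u_+$, this lower bound tends to zero uniformly over $x_j\le u_0p$. Keep only these terms, expand the square root, and then let $u_0\uparrow u_+$. Since $r/p\to0$, we obtain
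$$\liminf\frac\Gamma{rp}\ge4(1-t^2)\int\frac{u\,\mu(du)}{u_+-u}=\frac{2(1-t^2)}\pi\int_{u_-}^{u_+}\sqrt{\frac{u-u_-}{u_+-u}}\,du=4(1-t^2)\sqrt\gamma.$$
As $r\to\infty$, the right side of (3.9) is thus at most $rp\{\gamma+1+4t^2\sqrt\gamma+o(1)\}$. By (2.1), $\rho_r\ge rp\{\gamma+1-o(1)\}$. Cases (C1) and (C2) give the two assertions. ∎

### 3.6 Proof of Proposition 2.5

Let $\delta^\eta$ be minimax, and put $\psi(l)=l-\eta(l)$. For $\varepsilon,\kappa\in(0,1]$, let $K=\operatorname{diag}(\varepsilon,\dots,\varepsilon,\kappa)$. Give $\Theta$ the prior $\mathcal N(0,(K^{-1}-I_p)\otimes I_m)$. Marginally $X=K^{-1/2}W$ with $W$ standard normal, and the posterior mean is $X-KX$. The Bayes risk of $\delta^\eta$ is at most that of $X$, so
$$E\|X-\delta^\eta-KX\|^2\le E\|KX\|^2.$$

Let $u_i$ and $v_i$ be the columns of $U$ and $V$. The component of $KX$ along $u_iv_i^t$ is $b_i=l_iu_i^tKu_i$. Cancelling the remaining components gives $\sum E(\psi(l_i)-b_i)^2\le\sum Eb_i^2$, whence
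$$E\psi(l_p)^2\le4\sum_iEb_i^2.$$

Let $\varepsilon\to0$ with $W$ fixed. Then $(XX^t)^{-1}\to(\kappa/\xi)e_pe_p^t$, where $\xi=1/[(WW^t)^{-1}]_{pp}\sim\chi_d^2$ and $d=m-p+1$. Thus $l_p^2\to\xi/\kappa$, $b_p^2\to\kappa\xi$, and $l_i\to\infty$ for $i<p$. Moreover, $b_i^2\le\|W\|^2$ and $l_ib_i=\|Wv_i\|^2\le\|W\|^2$, so $b_i\to0$ for $i<p$. A monotone $\eta$ is continuous almost everywhere. Fatou's lemma and dominated convergence now give
$$E\psi\big(\sqrt{\xi/\kappa}\big)^2\le4\kappa d.\tag{3.10}$$

Suppose that $1<\gamma<9$. Then $2(\gamma-1)<u_+$. Choose $v$ strictly between these numbers and take $\kappa=d/(vp)$. Since $\xi/d\to1$ in probability, (3.10) yields a point $l_*$ with
$$l_*^2=(v+o(1))p,\qquad\psi(l_*)\le\{2(\gamma-1)/\sqrt v+o(1)\}\sqrt p.$$
If $\gamma=1$, take $\kappa=d/p$. The probability of $1/2\le\xi/d\le2$ is bounded below uniformly in $d$. So there is a point with $l_*^2\in[p/2,2p]$ and $\psi(l_*)=o(\sqrt p)$.

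In both cases, $\liminf\eta(l_*)/\sqrt p>0$ and $\limsup l_*^2/p<u_+$. At $\Theta=0$, a positive limiting fraction of the $l_i$ exceed $l_*$. Since $\eta$ is nondecreasing, $E\sum\eta(l_i)^2$ is at least a positive constant times $p^2$.

For $\gamma\ge9$, take $\eta(l)=(l-2c_0/l)_+$. By (3.2), the constants $c_i=2c_0$ give risk $mp$. Taking positive parts of the estimated singular values does not increase the risk (Tsukuma, 2008), so $\delta^\eta$ is minimax. Since $\eta(l_i)^2\le\lambda_i-\min(\lambda_i,2c_0)$ and $2(\gamma-1)\ge u_+$,
$$\limsup\frac{R(\delta^\eta,0)}{p^2}\le\gamma-\int\min\{u,2(\gamma-1)\}\,\mu(du)=0.\qquad∎$$

### 3.7 Proof of Proposition 2.6

Put $A=n+p+1$ and $\nu=n-p+3$. Let $f_1>\dots>f_p$ be the eigenvalues of $S^{-1}XX^t$. For constant weights, the unbiased risk formula of Konno (1991) reads
$$R=mp+E\left[\sum_i\frac{Ay_i^2-2c_0y_i}{f_i}-2\sum_{i<j}\frac{(y_i-y_j)(y_i+y_j+2)}{f_i-f_j}\right].$$

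The weight (2.2) has finite moments through order $2p$. Its orthogonal polynomials of degree $k\le p$ are eigenfunctions of $u(1+u)\partial_u^2+(c_0-Au)\partial_u$. Evaluation at the zeros gives
$$2y_i(1+y_i)F_i(y)=Ay_i-c_0.\tag{3.11}$$
Equivalently, $\sum_{j\ne i}(y_i+y_j+2)/(y_i-y_j)=A-c_0/y_i-p+1$. Applying (3.3) with $(y,f)$ in place of $(x,\lambda)$, we obtain
$$R\le mp-\nu E\sum_i y_i^2/f_i,$$
which proves minimaxity.

Now let $n\ge2p$. Summing the degree-$k$ version of (3.11) shows that the zeros of degree $k$ add up to $\sigma_k=k(c_0+k-1)/(A-2k+2)$. The tridiagonal recurrence matrix $J$, whose eigenvalues are the $y_i$, therefore has diagonal entries $\sigma_k-\sigma_{k-1}$. These increase with $k$, because $\sigma_k$ is convex. Reversing the off-diagonal signs preserves positive definiteness, so $J\preceq2\operatorname{diag}J$. Hence
$$\nu y_1\le2\nu(\sigma_p-\sigma_{p-1})=2\left\{m+p-3+\frac{2(p-1)(m-3)}{\nu+2}\right\}\le8m.$$

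Projecting out the first $r$ right singular vectors of $\Sigma^{-1/2}\Theta$ and using $ES^{-1}=\Sigma^{-1}/(\nu-4)$ gives $(\nu-4)E\sum_{i>r}f_i\le mp+\tau_r$. With $\omega=1-4/\nu$, we also have $\nu y_i^2/f_i\ge\omega\{2\nu y_i-(\nu-4)f_i\}$. Since $\nu\sum y_i=s$,
$$R\le(1-\omega)mp+\omega(4p+2r\nu y_1+\tau_r)\le8m+16rm+\tau_r.$$
Minimizing over $r$ completes the proof. ∎

## 4 Comparison of risks

No new simulations are reported. The following comparisons come from the formulas above and the cited work.

1. For $m\ge p+2$, the risk of $\delta^{EM}$ at zero is $p(p+1)$, while that of $\delta^{LG}$ is at most $2p$. When $m/p\to\gamma$, the risks at zero of $\delta^{ST}$ and its positive part are also of order $p^2$. The reason is that $k_i\le m+p$, whereas $\mu$ has positive mass above $\gamma+1$.

2. For $(p,m)=(2,5)$, the zeros are $3\pm\sqrt3$. At $\Theta=0$, direct integration gives $E\lambda_1^{-1}=1/6$ and $E\lambda_2^{-1}=5/6$. The risks of $\delta^{EM}$, $\delta^{ST}$ and $\delta^{LG}$ are then $6$, $4$ and $10-4\sqrt3\approx3.07$. Kubokawa and Tsukuma (2008) report $3.60$ for the isotonized estimator. None of these four values uses a positive part.

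3. Soft thresholding, optimally tuned to the rank, has asymptotic maximum risk $2r(m+p+\sqrt{mp})$ as the rank fraction tends to zero (Donoho and Gavish, 2014). This is between 2 and 3 times $r(m+p)$, against at most $11/9$ in Proposition 2.4. The shrinker of Gavish and Donoho (2017) is optimal in their fixed-rank model, but Proposition 2.5 shows that it is not minimax for large $p$ when $\gamma<9$.

4. For $m\ge p+2$, $\delta^{LG}$ dominates neither $\delta^{EM}$ nor $\delta^{ST}$. As $\lambda_p\to0$, the difference between the functions (3.2) is asymptotic to $(x_p-c_0)^2/\lambda_p>0$, and (3.5) applies. By Proposition 2.2(1), no other estimator of the form (1.1) dominates $\delta^{LG}$. Its positive part satisfies all our upper bounds, by Tsukuma (2008). The constants $11/9$ and $3+2\sqrt2$ are not claimed to be best possible.
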